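# The minimax sample complexity of Top-$m$ identification in linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed, in the worst case, to find $m$ $\varepsilon$-optimal arms with confidence $1-\delta$ in a linear bandit with $K$ arms, $N$ features and noise variance $\sigma^2$. We give the rate up to universal constants for all $K$, $N$ and $m$. When $m$ and $\ln K$ are small compared with $N$, $\delta$ is small and the noise is Gaussian, we give the exact leading term,
$$\frac{2\sigma^2N}{\varepsilon^2}\Big(\sqrt{\ln(K/N)}+\sqrt{\ln(m/\delta)}\Big)^2 .$$
A new algorithm meets this bound on every feature matrix, and no adaptive algorithm can improve on it. The order of the lower bound is new even for $m=1$. In the same range of $K$, and for large $K/N$ and horizon $T$, the method also shows that the minimax regret with $K$ fixed arms is $(1+o(1))\,\sigma\sqrt{2NT\ln(K/N)}$.

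## 1 INTRODUCTION

In a multi-armed bandit, a learner repeatedly picks one of $K$ unknown distributions, called arms, and receives a sample from it. In *Top-$m$ identification* it must return $m$ arms whose means are at most $\varepsilon$ below the $m$-th largest mean. It may fail with probability $\delta$ and should use as few samples as possible. In a *linear bandit*, each mean is a linear function of a known feature vector in $\mathbb R^N$.

Réda, Kaufmann and Delahaye-Duriez (2021) introduced Top-$m$ identification for linear bandits with drug repurposing in mind. There a sample is a costly simulation, and the central question is how many samples the features can save. Their guarantees for $m$-LinGapE are sums over all $K$ arms, multiplied by a threshold that grows with $N$, and they come without a lower bound. We answer the question in the minimax sense.

**Related work.** Without features, and for $m\le K/2$, the worst-case complexity is of order $K\varepsilon^{-2}\ln(m/\delta)$ (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). For $m=1$, bounded rewards and $\delta\ge1/K$, Hassidim et al. (2020) obtain a leading constant that is optimal among elimination algorithms.

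For linear bandits, most work is instance-dependent (Soare et al., 2014; Fiez et al., 2019; Katz-Samuels et al., 2020). Algorithms that are optimal as $\delta\to0$ exist for $m=1$ (Degenne et al., 2020) and for general $m$ (Réda, Tirinzoni and Degenne, 2021). That limit hides the cost of searching among many arms.

The closest work is by Maiti et al. (2026), who study the minimax problem for $m=1$. They prove an upper bound of order $N\varepsilon^{-2}\ln(K/(N\delta))$ and characterize non-adaptive algorithms. Against adaptive algorithms they prove a lower bound of order $N\varepsilon^{-2}\ln(1/\delta)$, and further bounds for structured sets such as products of bandits. Products give $N\varepsilon^{-2}\ln K/\ln N$, which is only of order $N\varepsilon^{-2}$ when $K$ is polynomial in $N$. To our knowledge, it was open whether adaptivity can always remove the logarithm of the number of arms in that range.

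The same gap exists for regret with $K$ fixed arms. The upper bounds are of order $\sqrt{NT\ln K}$ (Bubeck et al., 2012) and $\sqrt{NT\ln(eK/N)}$ (Ito, 2024), while product constructions give the lower bound $\sqrt{NT\ln K/\ln N}$ (Tajdini et al., 2025). The lower bound of Li et al. (2019) contains $\ln K$, but uses arm sets that change over time.

**Contributions.** We propose an algorithm, LinShort, which shortlists arms that look good and whose estimation errors are weakly correlated (Section 3). In Section 4 we prove that its sample complexity is minimax optimal, leading constant included, and we find the minimax rate for all $K$, $N$ and $m$. The main tool is a new lower bound showing that adaptive sampling cannot exploit random features. In Section 5 we use it to close the gap for regret, again with the exact constant.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_W=\sqrt{x^\top Wx}$, and $\|W\|$ for the operator norm. For a set of arms $A$, $\mu_{(m)}(A)$ is its $m$-th largest mean, and $\mu_{(m)}=\mu_{(m)}([K])$. A bar denotes an average, as in $\bar x_A=|A|^{-1}\sum_{a\in A}x_a$. The constant $C$ is universal, $C_\gamma$ depends only on $\gamma$, and both may change from line to line. The symbol $\asymp$ means equality up to universal factors.

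## 2 SETTING

Throughout, $2\le N\le K$, $1\le m<K$ and $0<\varepsilon\le\sigma$. Arm $a\in[K]$ has a known feature vector $x_a\in\mathbb R^N$ and mean $\mu_a=\theta^\top x_a$, where $\theta\in\mathbb R^N$ is unknown. In round $t$ the learner pulls $a_t$ and observes
$$r_t=\theta^\top x_{a_t}+\eta_t,$$
where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $\mathcal F_t$ be generated by the learner's internal randomness and the first $t$ observations. An algorithm chooses $\mathcal F_{t-1}$-measurable arms $a_t$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable set $\hat S$ of $m$ arms. It is $(\varepsilon,m,\delta)$-PAC if, for every $\theta$,
$$\mathbb P_\theta\big(\hat S\subseteq\mathcal S_m^{*,\varepsilon}\big)\ge1-\delta,\qquad\text{where }\ \mathcal S_m^{*,\varepsilon}\triangleq\{a:\mu_a\ge\mu_{(m)}-\varepsilon\}.$$
We study the minimax sample complexity
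$$\tau^\star\triangleq\sup_{x_1,\dots,x_K\in\mathbb R^N}\ \inf_{\text{PAC algorithms}}\ \sup_\theta\ \mathbb E_\theta[\tau],$$
and compare it with
$$H\triangleq\frac{\sigma^2N}{\varepsilon^2}(L_1+L_2)^2,\qquad L_1\triangleq\sqrt{2\ln(K/N)},\qquad L_2\triangleq\sqrt{2\ln(m/\delta)}.$$

The design matrix is $V_t=\sum_{j\le t}x_{a_j}x_{a_j}^\top$, and the least-squares estimate is $\hat\theta_t=V_t^{-1}\sum_{j\le t}r_jx_{a_j}$. After a fixed sequence of pulls, $\hat\theta_t$ is Gaussian with covariance $\hat\Sigma=\sigma^2V_t^{-1}$, and we write $\hat\mu_a=\hat\theta_t^\top x_a$. If the features do not span $\mathbb R^N$, we work in their span.

**Remark 1.** The classical bandit is the case where $K=N$ and the features are the canonical basis. The assumption $N\le K$ loses nothing, since $K$ vectors span at most $K$ dimensions.

## 3 A SHORTLISTING ALGORITHM

### 3.1 Reductions

Our algorithms shrink the set of candidates in steps of the following kind.

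**Definition 1.** A set $B\subseteq A$ with $|B|\ge m$ is an *$\varepsilon$-reduction* of $A$ if $\mu_i\le\mu_{(m)}(B)+\varepsilon$ for all $i\in A\setminus B$.

**Lemma 1.** *(i) It suffices to check Definition 1 for $i$ in a fixed set of $m$ best arms of $A$. (ii) An $\varepsilon'$-reduction of an $\varepsilon$-reduction of $A$ is an $(\varepsilon+\varepsilon')$-reduction of $A$. (iii) An $\varepsilon$-reduction of $[K]$ of size $m$ is contained in $\mathcal S_m^{*,\varepsilon}$.*

*Proof.* If the $m$ best arms all lie in $B$, then $\mu_{(m)}(B)=\mu_{(m)}(A)$. Otherwise the condition applies to one of them. In both cases $\mu_{(m)}(A)\le\mu_{(m)}(B)+\varepsilon$, and the three claims follow from this inequality. ∎

### 3.2 Existing building blocks

We use a rounded G-optimal design and the Halving algorithm of Kalyanakrishnan and Stone (2010). Appendix A proves the forms that we need.

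**Lemma 2 (Design).** *For $s>0$ and $\gamma\in(0,1/2]$, there is a fixed sequence of at most $\big(\frac{1+\gamma}{1-\gamma}\big)^2\frac{\sigma^2N}{s^2}+\lceil N/\gamma^2\rceil$ pulls after which $\|x_a\|_{\hat\Sigma}\le s$ for all $a$.*

**Lemma 3 (Halving).** *Let $|A|\ge m$, $\varepsilon'\le\sigma$ and $\delta'\le1/2$. With at most $C\sigma^2|A|\ln(m/\delta')/\varepsilon'^2$ pulls, Halving returns $m$ arms that form an $\varepsilon'$-reduction of $A$ with probability at least $1-\delta'$.*

### 3.3 LinShort

By Lemma 3, once far fewer than $N$ arms remain, the rest of the task has negligible cost. Hassidim et al. (2020) and Maiti et al. (2026) also shortlist first. The difficulty is to choose the shortlist without losing a constant factor.

The empirically best arms may be near-copies of one another, all overestimated by the same noise. We therefore penalize a shortlist by the variance of its average estimate.

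> **Algorithm 1: LinShort**
>
> **Input:** $\varepsilon$, $\delta$, and $\gamma\in(0,1/2]$ such that $m\le\gamma^4N$.
>
> Set $M=\lceil\gamma^3N\rceil$, $\ u=\sqrt{2\ln(2m/\delta)}$ and $\ s=\dfrac{(1-\gamma)\,\varepsilon}{\sqrt{2\ln(2K/M)}+(1+4\gamma)u}$.
>
> 1. Pull the design of Lemma 2 and compute $\hat\mu$ and $\hat\Sigma$.
> 2. For sets $A$ of size $M$, let $F(A)=\frac1M\sum_{a\in A}\hat\mu_a-\frac{u}{2s}\|\bar x_A\|^2_{\hat\Sigma}$. Start with the $M$ empirically best arms as $A$. While exchanging an arm in $A$ for an arm outside $A$ increases $F$ by more than $su/M^2$, make such an exchange.
> 3. Return the output of Halving on $A$ with $\varepsilon'=\gamma\varepsilon$ and $\delta'=\delta/2$.

The penalty in $F$ is at most $su/2$, so step 2 makes at most $M^2/2$ exchanges.

## 4 THEORETICAL GUARANTEES

We first analyze LinShort. We then state the minimax results and outline the lower bound, which is proved in full in Appendix B.

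### 4.1 Correctness of LinShort

**Theorem 1.** *For all features and all $\delta\in(0,1)$, LinShort is $(\varepsilon,m,\delta)$-PAC and always uses at most*
$$(1+C\gamma)H+\frac{C\sigma^2N}{\gamma^2\varepsilon^2}$$
*samples.*

The penalty produces a negative quadratic term, as in the offset method of Liang et al. (2015). We control it with an inequality of Vitale (1996): for a finite set $Y\subset\mathbb R^N$ and $g\sim\mathcal N(0,I)$,
$$\mathbb E\exp\Big(\max_{y\in Y}\big[\langle y,g\rangle-\tfrac12\|y\|^2\big]\Big)\le\exp\Big(\mathbb E\max_{y\in Y}\langle y,g\rangle\Big).\tag{1}$$

*Proof.* Let $z_a=\hat\Sigma^{1/2}x_a/s$. Then $\|z_a\|\le1$ and $\hat\mu_a=\mu_a+s\langle z_a,g\rangle$ for a standard Gaussian vector $g$. Let $M'=M-m+1$. Since $m\le\gamma M$, we have $M'\ge M/2$.

*A good event.* For $|B|=M'$ and $\lambda>0$, convexity gives $e^{\lambda\langle\bar z_B,g\rangle}\le\frac1{M'}\sum_{a\in[K]}e^{\lambda\langle z_a,g\rangle}$. Applying Jensen's inequality and optimizing over $\lambda$, we get
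$$\mathbb E\max_{|B|=M'}\langle\bar z_B,g\rangle\le\sqrt{2\ln(2K/M)}.$$
Fix $m$ best arms. For each of them, $i$, apply (1) to $Y=\{u(\bar z_B-z_i):|B|=M'\}$ and use Markov's inequality. With probability at least $1-me^{-u^2/2}=1-\delta/2$, for all these $i$ and all $B$ of size $M'$, the vector $y=\bar z_B-z_i$ satisfies
$$\langle y,g\rangle-\frac u2\|y\|^2\le\sqrt{2\ln(2K/M)}+\frac u2.\tag{2}$$

*The shortlist.* Assume (2), and let $i$ be one of the $m$ best arms that is not in the final set $A$. The exit condition of step 2, together with $\|z_i-z_a\|\le2$, gives
$$\hat\mu_i-\hat\mu_a\le su\Big(\langle\bar z_A,z_i-z_a\rangle+\frac3M\Big)\qquad\text{for all }a\in A.\tag{3}$$
Let $B$ be $A$ without its $m-1$ best arms, and let $y=\bar z_B-z_i$. Then $\bar\mu_B\le\mu_{(m)}(A)$, $\|y\|\le2$ and $\|\bar z_A-\bar z_B\|\le2(m-1)/M$. Moreover, $\|\bar z_B-y\|^2=\|z_i\|^2\le1$ implies $-\langle\bar z_B,y\rangle\le(1-\|y\|^2)/2$. Averaging (3) over $a\in B$ and then using (2), we obtain
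$$\frac{\mu_i-\mu_{(m)}(A)}s\le\langle y,g\rangle+u\Big(\frac{1-\|y\|^2}2+\frac{4m}M\Big)\le\sqrt{2\ln(2K/M)}+(1+4\gamma)u=\frac{(1-\gamma)\varepsilon}s.$$
Hence $A$ is a $(1-\gamma)\varepsilon$-reduction of $[K]$. Lemmas 1 and 3 give the PAC property.

*Cost.* We have $\varepsilon/s\le(1+C\gamma)\big(L_1+L_2+C\sqrt{\ln(1/\gamma)}\big)$. By Lemma 2 and $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$, step 1 obeys the stated bound. Since $M\le2\gamma^3N$, step 3 costs at most $C\gamma\sigma^2N\ln(2m/\delta)/\varepsilon^2$, which the bound absorbs. ∎

### 4.2 Sample complexity results

**Theorem 2 (Exact leading term).** *For every $\kappa>0$ there is $c>0$ such that, whenever $m\le cN$, $\ln K\le cN$ and $\delta\le c$,*
$$(1-\kappa)H\le\tau^\star\le(1+\kappa)H .$$

No relation between $\delta$ and $K$, $N$ or $m$ is required, so either of $L_1$ and $L_2$ may dominate. Outside this range we still determine the rate.

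**Theorem 3 (Minimax rate).** *There is a universal $\delta_0>0$ such that, for all $2\le N\le K$, $1\le m<K$ and $\delta\le\delta_0$,*
$$\tau^\star\asymp\frac{\sigma^2N}{\varepsilon^2}\left[\ln\frac1\delta+\min\Big\{N,\ \ln\frac{\min(m,K-m)\,K}N\Big\}\right].$$
*The upper bound holds for any independent $\sigma^2$-sub-Gaussian noise.*

### 4.3 Sketch of proof

Take $\sigma=1$ and features of unit norm. To make arm $i$ good, we plant a multiple of $x_i$ in $\theta$. An adaptive learner will try to concentrate its design on the directions that look promising. We limit what it can gain by adding a Gaussian perturbation to $\theta$, small enough that it barely moves any mean.

Fix an algorithm, an integer $n\ge0$ and $\nu\ge0$. Run the algorithm for exactly $n$ rounds, cutting it off if necessary and pulling arm 1 once it has stopped. Let $\mathbb Q_v$ be the law of the history when $\theta=v+\nu\zeta$ with $\zeta\sim\mathcal N(0,I)$. Integrating out $\zeta$ gives
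$$\frac{d\mathbb Q_{v+w}}{d\mathbb Q_v}\Big|_{\mathcal F_t}=\exp\Big(w^\top(b_t-W_tv)-\tfrac12\|w\|^2_{W_t}\Big),\tag{4}$$
where
$$W_t=V_t(I+\nu^2V_t)^{-1},\qquad b_t=(I+\nu^2V_t)^{-1}\sum_{j\le t}r_jx_{a_j}.$$
The matrix $W_t$ is $\mathcal F_{t-1}$-measurable and nondecreasing in $t$. Whatever the learner does,
$$\operatorname{tr}W_n\le n\qquad\text{and}\qquad\|W_n\|\le\nu^{-2}.$$
For random features, these two constraints imply that only $O(N)$ arms can receive noticeably more information than the average.

**Definition 2.** Let $\gamma\in(0,1/10]$ and $k=\lceil N/\gamma^2\rceil$. A set $S$ of $m$ arms is *clean* if $\big|\sum_{j\in S\setminus\{a\}}\langle x_j,x_a\rangle\big|\le\gamma$ for all $a\in[K]$. Unit features are *$\gamma$-spread* if:

(i) at least half of the sets of size $m$ are clean;

(ii) for every positive semidefinite $W$, fewer than $k$ arms satisfy
$$\sqrt N\,\|x_a\|_W>(1+3\gamma)\sqrt{\operatorname{tr}W}+4\sqrt{\|W\|\ln(eK/N)}.$$

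**Lemma 4.** *Fix $\gamma$. If $m\ln K/N\to0$, then $K$ independent uniform unit vectors are $\gamma$-spread with probability tending to one.*

Property (ii) holds for all $W$ at once, so it applies to the random matrix $W_n$. The next lemma shows that a weakly planted arm then stays out of any short list, including the list of arms on which the learner concentrates.

**Lemma 5.** *Let $I\subseteq[K]$, $q>0$, $\rho\ge0$, and let $v$ and $(w_i)_{i\in I}$ be vectors. Let $\mathcal L\subseteq I$ be an $\mathcal F_n$-measurable set that always has at most $k'$ elements and always contains every $i\in I$ with $\|w_i\|_{W_n}>q$. If $(q+\rho)^2\le2\ln(|I|/k')$, then*
$$\frac1{|I|}\sum_{i\in I}\mathbb Q_{v+w_i}(i\in\mathcal L)\le2e^{-\rho^2/2}.$$

We then raise the weak arm to full strength, so that missing it becomes an error. Any of the $m$ planted arms could have been the weak one, and the corresponding error events are nearly disjoint.

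**Lemma 6.** *Let $p\in(0,1/2)$, $\delta\le p^2/(4e)$ and $q\ge0$. Let $v,h_1,\dots,h_m$ be vectors and $G_1,\dots,G_m\in\mathcal F_n$. Assume that $\|h_i\|_{W_n}\le q$ on $G_i$, that $h_i^\top W_nh_j\le1$ on $G_i\cap G_j$ for $i\ne j$, and that*
$$\frac1m\sum_i\mathbb Q_{v-h_i}(G_i)\ge2p,\qquad\mathbb Q_v\Big(\bigcup_iG_i\Big)\le2\delta .$$
*Then $q\ge L_2-2\sqrt{2\ln(4/p)}$.*

A fully planted arm has signal strength about $\varepsilon\sqrt{n/N}$. By Lemma 5, the first $L_1$ units of it leave the arm hidden. By Lemma 6, a further $L_2$ units are needed to bring the error probability down to $\delta$. Hence $\varepsilon\sqrt{n/N}$ is at least about $L_1+L_2$. Lemmas 4 to 6 are proved in Appendix D.

Three ingredients have precedents. Passing through a weaker signal is the idea behind the sphere-packing bound of coding theory (Shannon et al., 1967). Comparing instances with $m-1$ and $m$ good arms follows Kalyanakrishnan et al. (2012). A spike hidden in a Gaussian vector is used for adaptive sparse recovery by Price and Woodruff (2013).

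### 4.4 Discussion

For the classical Gaussian bandit with $m=o(K)$ and $\delta\to0$, Theorem 1 and Proposition 1(a) in Appendix B give the complexity $(2+o(1))\sigma^2K\varepsilon^{-2}\ln(m/\delta)$. This is the Gaussian counterpart of the constant of Hassidim et al. (2020), now valid against all algorithms, for Top-$m$, and without the restriction $\delta\ge1/K$.

In the range of Theorem 2, features therefore multiply the worst-case cost by
$$(1+o(1))\,\frac NK\left(1+\sqrt{\frac{\ln(K/N)}{\ln(m/\delta)}}\right)^2 .$$

The worst case is also the typical one. If $K/N\to\infty$ and $(m-1)\ln^3(K/\delta)=o(N)$, then Lemma 4 and Proposition 1(b) show that the lower bound holds for almost all features on the unit sphere. Finally, LinShort has a deterministic budget, while the lower bound concerns $\mathbb E[\tau]$. Random stopping thus brings no first-order gain in the worst case.

## 5 APPLICATION TO REGRET MINIMIZATION

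The minimax regret with $K$ fixed arms is
$$R_T^\star\triangleq\sup_{x_1,\dots,x_K\in\mathbb R^N}\ \inf_{\text{algorithms}}\ \sup_{\theta:\ \max_a|\mu_a|\le\sigma}\ \mathbb E_\theta\sum_{t=1}^T\big(\mu_{(1)}-\mu_{a_t}\big).$$
Below, "large $T$" means larger than a function of $K$, $N$ and $\kappa$.

**Theorem 4.** *(i) For every $\kappa>0$ there is $c>0$ such that, if $N\le cK$ and $\ln K\le cN$, then for large $T$*
$$1-\kappa\le\frac{R_T^\star}{\sigma\sqrt{2NT\ln(K/N)}}\le1+\kappa .$$
*The lower bound holds as soon as $T\ge2N\ln(K/N)$.*

*(ii) For all $2\le N\le K\le e^N$ and large $T$, we have $R_T^\star\asymp\sigma\sqrt{NT\ln(eK/N)}$.*

The proof is in Appendix C. The constant agrees with the Bayesian upper bound of Russo and Van Roy (2016) for Thompson sampling, which has $\ln K$ in place of $\ln(K/N)$. Appendix C also transfers the lower bound of (i), up to a constant, to adversarial linear bandits with bounded rewards, where it matches the upper bound of Ito (2024).

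## 6 DISCUSSION

We have found the minimax rate of linear Top-$m$ identification for all $K$, $N$ and $m$, and its exact leading term when $m$ and $\ln K$ are small compared with $N$. The leading constant remains open when $m$ or $\ln K$ is at least of order $N$, and our sharp upper bound uses Gaussian noise. We have not optimized $c$ or $\delta_0$. LinShort does not adapt to the gaps, and a natural next step is to combine its variance penalty with gap-index sampling rules.

## A UPPER BOUNDS

In all appendices we rescale the rewards so that $\sigma=1$.

**Proof of Lemma 2.** We may assume that the features span $\mathbb R^N$, since the bound increases with $N$. Write $V(w)=\sum_aw_ax_ax_a^\top$. By Kiefer and Wolfowitz (1960), some probability vector $\pi$ satisfies $\|x_a\|^2_{V(\pi)^{-1}}\le N$ for all $a$, with equality on its support. By Batson et al. (2012), there are weights $w\ge0$, carried by at most $\lceil N/\gamma^2\rceil$ points of that support, such that
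$$V(\pi)\preceq V(w)\preceq\Big(\frac{1+\gamma}{1-\gamma}\Big)^2V(\pi).$$
Since $N\sum_aw_a=\operatorname{tr}(V(\pi)^{-1}V(w))$, the total weight is at most $\big(\frac{1+\gamma}{1-\gamma}\big)^2$. Pull arm $a$ exactly $\lceil Nw_a/s^2\rceil$ times. ∎

**Lemma 7.** *Suppose that each arm of $A$ is overestimated by more than $\varepsilon'/2$ with probability at most $p$, and likewise for underestimation. If $2m\le M\le|A|$, the $M$ empirically best arms form an $\varepsilon'$-reduction of $A$ with probability at least $1-mp-2|A|p/M$.*

*Proof.* By a union bound and Markov's inequality, with the stated probability none of the $m$ best arms is underestimated and at most $M/2$ arms are overestimated. If one of the $m$ best arms, $i$, is dropped, then at least $M/2\ge m$ retained arms have mean at least $\mu_i-\varepsilon'$. ∎

**Proof of Lemma 3.** Let $A_1=A$, $\varepsilon_\ell=\frac{\varepsilon'}4(3/4)^{\ell-1}$ and $p_\ell=2^{-\ell}\delta'/(8m)$. In round $\ell$, draw $\lceil8\varepsilon_\ell^{-2}\ln(1/p_\ell)\rceil$ fresh samples of each arm of $A_\ell$. Each one-sided error then exceeds $\varepsilon_\ell/2$ with probability at most $p_\ell$.

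If $|A_\ell|\le4m$, return the $m$ empirically best arms. Otherwise let $A_{\ell+1}$ be the $\lceil|A_\ell|/2\rceil$ empirically best arms. By a union bound in the first case and Lemma 7 in the second, the round gives an $\varepsilon_\ell$-reduction except with probability $2^{-\ell}\delta'$. Lemma 1(ii) gives correctness. The cost is at most $C|A|\varepsilon'^{-2}\sum_\ell(8/9)^\ell(\ell+\ln(m/\delta'))$. ∎

**Upper bound in Theorem 2.** In Theorem 1, choose $\gamma$ with $C\gamma\le\kappa/2$. Since $H\ge2N\varepsilon^{-2}\ln(1/c)$, a small enough $c\le\gamma^4$ makes the additive term at most $\kappa H/2$. ∎

**Upper bound in Theorem 3.** We construct an $\varepsilon$-reduction of size $m$, that is, a set with $\max_{i\notin\hat S}\mu_i\le\min_{j\in\hat S}\mu_j+\varepsilon$. This condition is preserved by negating the means and taking complements, so we may assume $m\le K/2$. Use Lemma 2 with $\gamma=1/2$, at a cost of at most $9N/s^2+4N$. Every error $\hat\mu_a-\mu_a$ is $s^2$-sub-Gaussian. There are two options.

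First, take a union bound over the arms, or over a $1/2$-net of the unit sphere of size at most $5^N$. With probability at least $1-\delta$,
$$\max_a|\hat\mu_a-\mu_a|\le Cs\sqrt{\min(N,\ln K)+\ln(1/\delta)}.$$
Choose $s$ so that the right side is $\varepsilon/2$, and return the $m$ empirically best arms. This gives the claim when the minimum in Theorem 3 equals $N$. It also does when $m>N/2$, because then $K\le2mK/N$.

Second, if $m\le N/2$, choose $s$ so that one-sided errors exceed $\varepsilon/4$ with probability at most $p=\delta N/(8mK)$. By Lemma 7, the $N$ empirically best arms form an $\varepsilon/2$-reduction except with probability $\delta/2$. Finish with Halving at $(\varepsilon/2,\delta/2)$. The total cost is at most $CN\varepsilon^{-2}\ln(mK/(N\delta))$. ∎

## B LOWER BOUNDS

### B.1 A relaxed problem

Let $\Theta=\{\theta:\max_a|\mu_a|\le5\varepsilon\}$. Call an algorithm *weakly correct* if it returns the $m$ best arms with probability at least $1-\delta$ for every $\theta\in\Theta$ with $\mu_{(m)}-\mu_{(m+1)}>\varepsilon$. Its cost is $\bar\tau=\sup_{\theta\in\Theta}\mathbb E_\theta[\tau]$.

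Let $\tau^\circ(K,N,m)$ be the supremum over unit features of the infimum of $\bar\tau$ over weakly correct algorithms. Here we also allow $N=1$. PAC algorithms are weakly correct, so $\tau^\star\ge\tau^\circ$.

**Lemma 8.** *We have $\tau^\circ(K,N,m)=\tau^\circ(K,N,K-m)$. If $N'<N$, $1\le m'\le m$ and $1\le K'-m'\le K-m$, then $\tau^\circ(K,N,m)\ge\tau^\circ(K',N',m')$.*

*Proof.* For the first claim, negate the rewards and take complements. For the second, embed the small problem in the first $N'$ coordinates. Add $m-m'$ arms with feature $e_N$, complete with arms of feature $-e_N$, and set $\theta_N=5\varepsilon$. Pulls of the added arms can be simulated for free. The gap below the top set is unchanged, and the new top set is the old one together with the $m-m'$ arms of feature $e_N$. ∎

### B.2 The main proposition

**Proposition 1.** *Fix $\gamma\in(0,1/10]$. Consider a sequence of problems with $\delta\to0$ and $N\to\infty$ such that either*

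*(a) $K=N$, $m=o(N)$, and the features are the canonical basis; or*

*(b) $K/N\to\infty$, $\ln K=o(N)$, $(m-1)\ln^3(K/\delta)=o(N)$, and the features are $\gamma$-spread.*

*Then, uniformly over weakly correct algorithms,*
$$\bar\tau\ge(1-o(1))\,\frac{(1-\gamma)(1-5\gamma)^2}{(1+3\gamma)^2}\,H .$$

*Proof.* All statements are for problems far enough along the sequence. Assume $\bar\tau<\infty$ and let $n=\lfloor\bar\tau/(1-\gamma)\rfloor$. By Markov's inequality,
$$\mathbb P_\theta(\tau\le n)\ge\gamma\qquad\text{for all }\theta\in\Theta.\tag{5}$$
We use the $n$-round experiment of Section 4.3, with $\hat S=\emptyset$ if $\tau>n$, and write $W=W_n$. Let $\Delta=\varepsilon/(1-5\gamma)\le2\varepsilon$ and $v_S=\Delta\sum_{j\in S}x_j$. It suffices to prove
$$(1+3\gamma)\Delta\sqrt{n/N}\ge(1-o(1))(L_1+L_2).\tag{6}$$
Note that $L_2\to\infty$. Note also that a uniform set $S$ of size $m$ with a uniform $i\in S$ is the same as a uniform set $S'=S\setminus\{i\}$ of size $m-1$ with a uniform $i\notin S'$.

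**Case (a).** Take $\nu=0$, so that $W$ is the diagonal matrix of pull counts. Let $h_i=\Delta x_i$, let $q$ be the left side of (6), and set
$$G_i=\{\tau\le n,\ i\notin\hat S,\ \|h_i\|_W\le q\}.$$
At most $N/(1+3\gamma)^2\le(1-2\gamma)N$ arms have $\|h_i\|_W>q$. So for each $S'$, on $\{\tau\le n\}$ the event $G_i$ holds for at least $2\gamma N-2m\ge\gamma N$ arms $i\notin S'$. By (5) at $\theta=v_{S'}$ and averaging, some $S$ satisfies $\frac1m\sum_{i\in S}\mathbb Q_{v_S-h_i}(G_i)\ge\gamma^2$.

Weak correctness gives $\mathbb Q_{v_S}(\bigcup_{i\in S}G_i)\le\delta$, and $h_i^\top Wh_j=0$ for $i\neq j$. Lemma 6 with $p=\gamma^2/2$ gives $q\ge L_2-C_\gamma$. Since $L_1=0$, this proves (6).

**Case (b).** Take $\nu=\gamma\Delta/\sqrt{2\ln(2K/\delta)}$ and
$$q=(1+3\gamma)\Delta\sqrt{\frac nN}+\frac{4\Delta}\nu\sqrt{\frac{\ln(eK/N)}N}.\tag{7}$$
The square of the second term is
$$\frac{32}{\gamma^2}\left[\frac{\ln(2K)}N\ln\frac{eK}N+\frac{\ln(eK/N)}N\ln\frac1\delta\right]=o(L_1^2+L_2^2).$$
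It therefore suffices to prove $q\ge L_1+L_2-C_\gamma$. We may assume $q\le L_1+L_2$, so that $q^2\le8\ln(K/\delta)$.

*Step 1: the instances.* With probability at least $1-\delta$, we have $\max_a|\nu\langle\zeta,x_a\rangle|\le\gamma\Delta$. Let $S$ be clean. On that event, the means under $\theta=v_S+\nu\zeta$ satisfy
$$\big|\mu_a-\Delta\mathbf 1\{a\in S\}\big|\le2\gamma\Delta\qquad\text{for all }a.\tag{8}$$
Thus $S$ is the top set, with gap at least $(1-4\gamma)\Delta>\varepsilon$. Moreover, $\theta-h\in\Theta$ whenever $\|h\|\le\Delta$, because $(2+2\gamma)\Delta\le5\varepsilon$. By weak correctness and (5),
$$\mathbb Q_{v_S}(\tau\le n,\ \hat S\ne S)\le2\delta,\qquad\mathbb Q_{v_S-h}(\tau\le n)\ge\gamma/2\quad\text{if }\|h\|\le\Delta.\tag{9}$$

*Step 2: a short list.* Call an arm $a$ *exposed* if $\Delta\|x_a\|_W>q$. By Definition 2(ii), fewer than $k$ arms are exposed.

Given $S'$ of size $m-1$, call $a$ *linked to $S'$* if $\Delta^2x_a^\top Wx_j>1$ for some unexposed $j\in S'$. A linked arm has $\|x_a\|_{W'}>1$, where
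$$W'=\Delta^4\sum_{j\in S'\text{ unexposed}}Wx_jx_j^\top W,\qquad\|W'\|\le\operatorname{tr}W'\le\frac{(m-1)\Delta^2q^2}{\nu^2}.$$
Apply Definition 2(ii) to $W'$. Apart from fewer than $k$ arms, every arm satisfies
$$\|x_a\|^2_{W'}\le\frac{36\,\operatorname{tr}(W')\ln(eK/N)}N\le C_\gamma\frac{(m-1)\ln^3(K/\delta)}N\le1 .$$
So fewer than $k$ arms are linked to $S'$.

Let $\mathcal L(S')$ be the set of arms outside $S'$ that are exposed, linked to $S'$, or in $\hat S$. It always has at most $2k+m\le3k$ elements.

*Step 3: a weak arm stays hidden.* Let $p=\gamma/12$ and $\rho=\sqrt{2\ln(1/p)}$, and set
$$q_1=\min\Big\{q,\ \sqrt{2\ln(K/(6k))}-\rho\Big\}>0,\qquad\alpha=q_1/q,\qquad h_i=(1-\alpha)\Delta x_i.$$
For each $S'$, apply Lemma 5 with $I=[K]\setminus S'$, $v=v_{S'}$, $w_i=\alpha\Delta x_i$, threshold $q_1$ and $k'=3k$. Its condition holds because $|I|\ge K/2$. Since $v_{S'}+w_i=v_S-h_i$ for $S=S'\cup\{i\}$, the average over all pairs $(S,i)$ of
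$$\mathbb Q_{v_S-h_i}\big(i\in\mathcal L(S\setminus\{i\})\big)$$
is at most $2p$. At least half of the sets are clean, so for some clean $S$ the average over $i\in S$ is at most $4p$.

Fix this $S$ and let $G_i=\{\tau\le n,\ i\notin\mathcal L(S\setminus\{i\})\}$ for $i\in S$. By (9),
$$\frac1m\sum_{i\in S}\mathbb Q_{v_S-h_i}(G_i)\ge6p-4p=2p.$$

*Step 4: full strength.* On $G_i$, arm $i$ is unexposed, so $\|h_i\|_W\le q-q_1$. On $G_i\cap G_j$, arm $j$ is unexposed and $i$ is not linked to $S\setminus\{i\}$, so $h_i^\top Wh_j\le1$. On $G_i$ we also have $\tau\le n$ and $i\notin\hat S$, so (9) gives $\mathbb Q_{v_S}(\bigcup_iG_i)\le2\delta$.

Lemma 6 now gives $q-q_1\ge L_2-C_\gamma>0$. In particular $q_1\ne q$, so $q_1=\sqrt{2\ln(K/(6k))}-\rho\ge L_1-C_\gamma$. Adding the two inequalities finishes the proof. ∎

### B.3 Lower bound in Theorem 2

We prove the bound for $\tau^\circ$. It suffices to show that every sequence with $\delta\to0$, $m/N\to0$ and $\ln K/N\to0$ has a subsequence along which $\liminf\tau^\circ/H\ge1$. After passing to a subsequence, one of the following cases holds. In each we apply Lemma 8 with $N'=N-1$.

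1. *$K/N$ is bounded.* Then $L_1=o(L_2)$. Take $K'=N'$ and $m'=m$, which satisfy Proposition 1(a).
2. *$K/N\to\infty$ and $\ln m=o(L_1^2+L_2^2)$.* Take $m'=1$ and $K'=K-m+1$.
3. *$K/N\to\infty$ and $L_1^2+L_2^2=O(\ln m)$.* Then $\ln(K/\delta)=O(\ln N)$. Take $m'=\min\{m,\lfloor N/\ln^4N\rfloor\}$ and $K'=K-m+m'$. Since $m\le N$, we have $\ln m'=(1-o(1))\ln m$.

In cases 2 and 3, Lemma 4 supplies $\gamma$-spread features and Proposition 1(b) applies. In all three cases, the value of $H$ for $(K',N',m')$ is $1-o(1)$ times its value for $(K,N,m)$. Let $\gamma\to0$. ∎

### B.4 Lower bound in Theorem 3

By Lemma 8 we may assume $m\le K/2$. Let $c\le1/2$ be the constant given by Section B.3 for $\kappa=1/2$, let $\delta_0=\min(c,1/10)$, and let $N_0$ be a large universal constant.

If $N<N_0$, the claimed rate is of order $\varepsilon^{-2}\ln(1/\delta)$. Apply Lemma 8 with $(K',N',m')=(2,1,1)$, features $\pm1$ and $\theta=\pm\varepsilon$. Each pull has Kullback–Leibler divergence $2\varepsilon^2$ between these two instances. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives $2\varepsilon^2\bar\tau\ge\ln(1/(2.4\delta))$.

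If $N\ge N_0$, take
$$N'=\lfloor N/2\rfloor,\qquad K'=\min\{\lfloor K/2\rfloor,\lfloor e^{cN'}\rfloor\},\qquad m'=\min\{m,\lfloor cN'\rfloor\}.$$
Lemma 8 and Section B.3 give
$$\tau^\star\ge\frac{N'}{\varepsilon^2}\Big[\ln\frac1\delta+\ln\frac{m'K'}{N'}\Big].$$
If $K'=\lfloor e^{cN'}\rfloor$, the last logarithm is at least $cN'/2$. Otherwise $K'=\lfloor K/2\rfloor$. Then the logarithm is at least $\ln(mK/N)-C$ if $m'=m$, and at least $\ln K-C\ge\frac12\ln(mK/N)-C$ if $m'<m$. It is also nonnegative, so the additive constants are absorbed by $\ln(1/\delta)$ at the cost of a universal factor. ∎

## C REGRET BOUNDS

### C.1 Lower bounds in Theorem 4

Consider a sequence with $K/N\to\infty$, $\ln K=o(N)$ and $T\ge NL_1^2$. Fix $\gamma\le1/10$ and take $\gamma$-spread features for $m=1$. Set
$$n=T,\qquad\Delta=(1-3\gamma)L_1\sqrt{N/T},\qquad\nu=\gamma\Delta/\sqrt{2\ln(2K/\gamma)}.$$
Then $q$ in (7) equals $(1-9\gamma^2+o(1))L_1$.

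Let $\mathcal L$ consist of the exposed arms and the arms pulled more than $\gamma T$ times, so that $|\mathcal L|\le2k$. Apply Lemma 5 with $I=[K]$, $v=0$, $w_i=\Delta x_i$ and $\rho=\sqrt{2\ln(K/(2k))}-q\to\infty$. It gives a clean singleton $\{i\}$ with $\mathbb Q_{\Delta x_i}(i\in\mathcal L)=o(1)$.

With probability at least $1-\gamma-o(1)$, both (8) and $i\notin\mathcal L$ hold. Under (8) all means lie in $[-1,1]$, and every other arm is at least $(1-4\gamma)\Delta$ below arm $i$. Hence some admissible $\theta$ has regret at least
$$(1-\gamma-o(1))(1-\gamma)(1-4\gamma)\,\Delta T.$$
Letting $\gamma\to0$ proves the lower bound in (i).

For (ii), take $c\le1/2$ from (i) with $\kappa=1/2$. Duplicating arms shows that $R_T^\star$ is nondecreasing in $K$. If $N$ and $K/N$ exceed a large constant, apply (i) with $\min\{K,\lfloor e^{cN}\rfloor\}$ arms. Otherwise $K/N$ is bounded, and the classical bound $\sqrt{(N-1)T}/27$ suffices (Lattimore and Szepesvári, 2020, Theorem 15.2). ∎

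**Bounded adversarial rewards.** Keep the instances used for (i), append a coordinate equal to $1$ to the features, and let $T\to\infty$. Draw independent $\xi_t\sim\mathcal N(0,1)$ and put $g_t=\tanh\xi_t$. In round $t$, give arm $a$ the reward $g_t+(1-g_t^2)\mu_a$. This is linear in the extended features and lies in $(-1,1)$ when $|\mu_a|<1/2$. Its inverse hyperbolic tangent is $\xi_t+\mu_a+f(\xi_t)$, where
$$f(\xi)=\frac12\ln\frac{1+\mu_a(1-\tanh\xi)}{1-\mu_a(1+\tanh\xi)}-\mu_a,\qquad|f|+|f'|=O(\mu_a^2).$$
By Gaussian integration by parts, the divergence of this variable from $\mathcal N(\mu_a,1)$ is $\mathbb E[f^2/2+f'-\ln(1+f')]=O(\Delta^4)$. Since $T\Delta^4\to0$, the transformed history and the Gaussian history are at total variation distance $o(1)$. The expected gaps are multiplied by the constant $\mathbb E[1-g_t^2]$, so the regret is still $\Omega\big(\sqrt{NT\ln(K/N)}\big)$.

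### C.2 Upper bounds in Theorem 4

We show that for every $M>0$, as $T\to\infty$ and uniformly over the features,
$$R_T^\star\le(1+o(1))\sqrt{2T(N+1+M)\big(1+\ln(1+K/M)\big)}.\tag{10}$$
Taking $M=\gamma N$ with $\gamma$ small gives (i), and $M=N$ gives (ii). We use follow-the-regularized-leader with the usual least-squares estimator (Bubeck et al., 2012; Ito, 2024), and choose the regularizer so that no constant is lost.

*Localization.* Pull each arm $\lceil T^{2/5}\rceil$ times and let $\omega=T^{-1/6}$. Except with probability $2Ke^{-T^{1/15}/2}$, all sample means are accurate to within $\omega$. This stage and its failure event cost $o(\sqrt T)$.

Keep the $K'$ arms whose sample mean is within $2\omega$ of the largest, and subtract that largest sample mean from all later rewards, which we call $r'_t$. The best arm is kept. The new means lie in $[-3\omega,3\omega]$ and are linear in $\tilde x_a=(x_a,1)\in\mathbb R^{N+1}$.

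*Algorithm.* Let $\phi(p)=\int_0^p\ln\frac z{1+Mz}\,dz$, so that $1/\phi''(p)=\psi(p)\triangleq p(1+Mp)$. On the simplex of kept arms, let
$$p_t=\arg\max_p\Big\{\lambda\sum_{j<t}\langle p,\hat y_j\rangle-\sum_a\phi(p_a)\Big\},$$
where $\lambda$ is of order $T^{-1/2}$. Draw $a_t$ from $\tilde p_t=(1-\beta)p_t+\beta/K'$, with $\beta=T^{-2/5}$. This mixing costs $O(\beta\omega T)=o(\sqrt T)$. With $U_t=\sum_a\tilde p_{t,a}\tilde x_a\tilde x_a^\top$, inverted on its range, use the unbiased estimates $\hat y_{t,a}=\tilde x_a^\top U_t^{-1}\tilde x_{a_t}r'_t$.

*Analysis.* Let $D_\phi$ be the Bregman divergence of $\phi$. The standard bound (Lattimore and Szepesvári, 2020, Theorem 28.5) gives, for the best arm $a^*$,
$$\sum_t\big(\hat y_{t,a^*}-\langle p_t,\hat y_t\rangle\big)\le\frac{\phi(1)-K'\phi(1/K')}\lambda+\sum_{t,a}\max_{p'\in[0,1]}\Big[(p'-p_{t,a})\hat y_{t,a}-\frac{D_\phi(p',p_{t,a})}\lambda\Big].$$
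The first numerator is
$$\int_0^1\ln\frac{K'+Mz}{1+Mz}\,dz\le\int_0^1\ln\frac{K+M}{Mz}\,dz=1+\ln(1+K/M).$$

For one term of the sum, write $p=p_{t,a}$ and $y=\hat y_{t,a}$. The maximizer satisfies $|\phi'(p')-\phi'(p)|\le\lambda|y|$, hence $|\ln(p'/p)|\le(1+M)\lambda|y|$. Between $p$ and $p'$, the function $\psi$ is thus at most $\psi(p)e^{2(1+M)\lambda|y|}$. By Taylor's formula, the term is at most
$$\tfrac\lambda2\,\psi(p)\,y^2e^{2(1+M)\lambda|y|}.$$

The leverages $l_a=\tilde p_{t,a}\|\tilde x_a\|^2_{U_t^{-1}}$ satisfy $l_a\le1$ and $\sum_al_a\le N+1$. In particular $\lambda|y|\le(\lambda K/\beta)|r'_t|$, and $\lambda K/\beta\to0$. Given $a_t$, the reward $r'_t$ is Gaussian with unit variance and mean $o(1)$. The conditional expectation of the round-$t$ terms is therefore at most
$$(1+o(1))\frac\lambda2\sum_a\psi(p_{t,a})\|\tilde x_a\|^2_{U_t^{-1}}\le(1+o(1))\frac\lambda2\sum_al_a(1+Mp_{t,a})\le(1+o(1))\frac\lambda2(N+1+M).$$
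Summing over $t$ and optimizing $\lambda$ proves (10). ∎

## D TECHNICAL LEMMAS

**Proof of Lemma 4.** For (i), fix $S$ and $a$. Given $x_a$, the variables $\langle x_j,x_a\rangle$ with $j\ne a$ are independent and $1/N$-sub-Gaussian. So $S$ fails to be clean with probability at most $2Ke^{-\gamma^2N/(2m)}\to0$. Markov's inequality gives (i).

For (ii), we may assume $k\le K$. Write $x_a=g_a/\|g_a\|$ with independent $g_a\sim\mathcal N(0,I)$. For a set $J$ of $k$ arms, let $G_J$ be the $N\times k$ matrix with columns $(g_a)_{a\in J}$. For $D\in[N]$, define
$$f_{J,D}=\sup\big\{\|W^{1/2}G_J\|_F:\ W\succeq0,\ \operatorname{tr}W\le1,\ \|W\|\le1/D\big\}.$$
This is a $D^{-1/2}$-Lipschitz function of $G_J$ in the Frobenius norm. Also $f_{J,D}\le\|G_J\|$, so $\mathbb Ef_{J,D}\le\sqrt k+\sqrt N\le(1+\gamma)\sqrt k$ (Vershynin, 2018, Theorem 7.3.1). Gaussian concentration gives
$$\mathbb P\left(\frac{f_{J,D}}{\sqrt k}>1+\gamma+\sqrt{\frac{4\ln(eK/k)}D}\right)\le\Big(\frac{eK}k\Big)^{-2k}.$$
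There are at most $N(eK/k)^k$ pairs $(J,D)$, so with probability at least $1-Ne^{-k}$ none of these events occurs.

Now take any $W\succeq0$ with $\operatorname{tr}W=1$, which is no loss by homogeneity. Put $D=\lfloor1/\|W\|\rfloor\in[N]$, so that $\|W\|\le1/D\le2\|W\|$. Then fewer than $k$ arms satisfy
$$\|g_a\|_W>1+\gamma+\sqrt{8\|W\|\ln(eK/N)},$$
because $k$ such arms would form a set $J$ violating the bound on $f_{J,D}$.

Finally, $\|g_a\|\ge(1-\gamma)\sqrt N$ for all $a$, except with probability $Ke^{-\gamma^2N/4}\to0$. Since $\frac{1+\gamma}{1-\gamma}\le1+3\gamma$ and $\frac{\sqrt8}{1-\gamma}\le4$, property (ii) follows. ∎

**Lemma 9.** *Let $t\le n$ be a stopping time, and let $\Lambda$ be the density of $\mathbb Q_{v+w}$ with respect to $\mathbb Q_v$ on $\mathcal F_t$. For $q>0$ and $\rho\ge0$,*
$$\mathbb Q_{v+w}\Big(\|w\|_{W_t}\le q,\ \Lambda>e^{q^2/2+q\rho}\Big)\le e^{-\rho^2/2}.$$

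*Proof.* Identity (4) also holds at bounded stopping times. Let $\xi=w^\top(b_t-W_t(v+w))$, so that $\ln\Lambda=\xi+\frac12\|w\|^2_{W_t}$. For $\lambda=\rho/q$, the variable $\exp(\lambda\xi-\frac{\lambda^2}2\|w\|_{W_t}^2)$ is the density of $\mathbb Q_{v+w+\lambda w}$ with respect to $\mathbb Q_{v+w}$, so it has mean one. On the event in the statement, $\xi>q\rho$, and this variable is at least $e^{\rho^2/2}$. Apply Markov's inequality. ∎

**Proof of Lemma 5.** Let $t_i$ be the last $t\in\{0,\dots,n\}$ with $\|w_i\|_{W_t}\le q$. It is a stopping time, because $W_t$ is nondecreasing and $\mathcal F_{t-1}$-measurable. The event $\{i\in\mathcal L\}$ belongs to $\mathcal F_n$ and contains $\{t_i<n\}$, so it belongs to $\mathcal F_{t_i}$. Lemma 9 at time $t_i$ gives
$$\mathbb Q_{v+w_i}(i\in\mathcal L)\le e^{q^2/2+q\rho}\,\mathbb Q_v(i\in\mathcal L)+e^{-\rho^2/2}.$$
Average over $i$, using $\sum_i\mathbb Q_v(i\in\mathcal L)\le k'$ and $q^2/2+q\rho\le\ln(|I|/k')-\rho^2/2$. ∎

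**Proof of Lemma 6.** The hypotheses remain true if $q$ is increased, so it suffices to treat $q>0$. Let $\rho=\sqrt{2\ln(1/p)}$ and $\bar\Lambda=e^{q^2/2+q\rho}=p\,e^{(q+\rho)^2/2}$. Let $\Lambda_i=d\mathbb Q_{v-h_i}/d\mathbb Q_v$ on $\mathcal F_n$, and set
$$Z=\frac1m\sum_i\Lambda_i\,\mathbf 1\big(G_i\cap\{\Lambda_i\le\bar\Lambda\}\big).$$
All expectations below are under $\mathbb Q_v$. By Lemma 9, $\mathbb EZ\ge2p-p=p$. By (4), for $i\ne j$,
$$\Lambda_i\Lambda_j=\exp(h_i^\top W_nh_j)\,\frac{d\mathbb Q_{v-h_i-h_j}}{d\mathbb Q_v}.$$
So each off-diagonal term of $m^2\,\mathbb EZ^2$ is at most $e$, and each diagonal term is at most $\bar\Lambda$. Since $Z$ vanishes outside $\bigcup_iG_i$, the Cauchy–Schwarz inequality gives
$$p^2\le2\delta\,\mathbb EZ^2\le2\delta\,(e+\bar\Lambda/m).$$
As $2e\delta\le p^2/2$, we get $\bar\Lambda\ge mp^2/(4\delta)$, that is, $(q+\rho)^2\ge L_2^2-2\ln(4/p)$. The claim follows because $\rho\le\sqrt{2\ln(4/p)}$. ∎
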